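# The Price of Unlearning G-Invariances in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can extrapolate from a single environment by assuming that every candidate symmetry holds and unlearning those that the data contradict. It has been unclear how much this principle can achieve in reasonable time, since $m$ candidate groups generate up to $2^m$ overgroups. This work determines the answer for permutation groups acting on $d$ features. Suppose the target is invariant under an unknown subset of the candidates, whose join has $k$ orbits. With $n$ examples, a learner that knows the subset has error $k/n$, and exhaustive search has error at most of order $(k+m)/n$. We give a polynomial-time unlearning algorithm whose extrapolation error is, up to logarithms,

$$\frac{k+m^{1/3}d^{2/3}}{n}.$$

It requires no margin between true and false symmetries and no bound on the index of the true group, which need not be normal. We then show that this rate is optimal among all polynomial-time learners, up to a factor $d^{o(1)}$ for $m\ge d^{\Omega(1)}$, unless learning parity with noise is easy. The lower bound holds when every candidate has order two and the true group has only two orbits.

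## 1 Introduction

Symmetry lets a model predict on inputs unlike those it was trained on, and it reduces the number of parameters to be learned. Both benefits are well understood when the symmetry group is given. Often, however, one only has a list of plausible transformations, some of which change the label.

Mouli and Ribeiro (2021) proposed a principle for this situation: start with all the listed invariances, and give one up only when the training data require it. Unlike invariant risk minimization (Arjovsky et al., 2019), their method needs just one training environment. It comes without an error bound, and its subspace construction may take time exponential in the number of groups. They left open whether this cost really arises. *How much of the benefit of a symmetry can an efficient learner obtain without being told which symmetry holds?*

The obstacle is that groups which are individually plausible may be jointly false. Place $d$ inputs in a row, with label $+1$ on the left half and $-1$ on the right half. Let $\mathcal G_1$ be generated by $(1\,2)(3\,4)\cdots$ and $\mathcal G_2$ by $(2\,3)(4\,5)\cdots$. The labels violate one swap, which $o(d)$ random examples will almost certainly miss. So neither group is contradicted. Yet the only predictors invariant to both are constant.

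**Contributions.** We find the optimal polynomial-time rate for this problem (Table 1). Theorem 1 shows that a soft form of unlearning attains error $\tilde O((k+m^{1/3}d^{2/3})/n)$ for every family of permutation groups. The learner penalizes violations of the surviving groups, tests each group along one direction supplied by the current fit, and repeats. Theorem 2 shows that improving this rate would solve learning parity with noise (LPN). Thus *unlearning is an optimal efficient strategy, and the superpolynomial cost of doing better belongs to the problem itself*. Proposition 1 shows that this cost disappears when the true group is normal in the group generated by all the candidates.

**Table 1.** Error up to constants and logarithms, for $k\ge2$. All rates are capped at 1.

| Learner | Upper bound | Lower bound |
|---|---|---|
| Knows the true groups | $k/n$ | $k/n$ |
| Unlimited time | $(k+m)/n$ | $k/n$ |
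| Polynomial time, normal true group | $k/n$ | $k/n$ |
| **Polynomial time, general** | $(k+m^{1/3}d^{2/3})/n$ | $(k+m^{1/3}d^{2/3-o(1)})/n$ under LPN, for $m\ge d^{\Omega(1)}$ |

## 2 Related Work

**Unlearning invariances.** The candidate groups, their joins, economical data generation and the unlearning principle all come from Mouli and Ribeiro (2021). Their later work (2022) selects invariances by a score-based causal structure search. We add finite-sample guarantees and a matching computational lower bound.

**Forced G-invariances.** The statistical gain from a known group is quantified by Elesedy and Zaidi (2021) and Bietti et al. (2021). Kiani et al. (2024) show that learning networks can remain hard under a known symmetry. Our tasks are easy once the symmetry is known.

**Learning invariances from training data.** Christie and Aston (2023) test groups over a subgroup lattice and prove consistency. Yeh et al. (2022) bound the error of the weight-sharing scheme that is best on validation data, and compute it by brute force or by a heuristic relaxation. The closest efficient guarantee is that of Soleymani et al. (2026), who match the known-group rate in time polynomial in the index of the hidden subgroup. For noiseless dynamical systems, Tahmasebi and Weber (2026) use time polynomial in the index or in the number of possible groups. Both quantities can be exponential here. Theorem 2 shows that the known-group rate cannot be obtained efficiently without some such restriction.

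**Computational lower bounds and techniques.** Gaps between statistical and computational sample complexity appear in Decatur et al. (1999) and Berthet and Rigollet (2013), among others. We know of no earlier tight gap for selecting among candidate symmetries.

Our fit is Laplacian smoothing (Belkin et al., 2004), used as a soft invariance penalty in the spirit of Finzi et al. (2021). We truncate observations by norm, following Catoni and Giulini (2018). Lemma 2 is a version of a known spectral bound for connected graphs (Lyons and Oveis Gharan, 2018). Encoding parities by width-two automata goes back at least to Kearns et al. (1994). Using the linearity of LPN to simulate secret-dependent data is an idea of Applebaum et al. (2009). The new ingredients are the budgeted tests of Section 4 and the chain construction of Section 5, together with its simulation.

## 3 Extrapolations from a Single Environment

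### 3.1 Transformation groups

Let $\mathcal G_1,\dots,\mathcal G_m$ be groups of permutations of the coordinates of $\mathbb R^d$, given by generators, with $d\ge2$ and $1\le m\le d$. Quarter-turns, flips and color permutations of images are of this form, as are transpositions of sequences. The coordinates may also be nonlinear features that the groups permute, such as monomials.

For $J\subseteq[m]$, let $\mathcal G_J$ be the group generated by the $\mathcal G_i$ with $i\in J$, and let $\mathcal G=\mathcal G_{[m]}$. The Reynolds operator $P_i$ of $\mathcal G_i$ is the average of its elements. It is the orthogonal projection that averages a vector over each orbit of $\mathcal G_i$. We write $Q_i=\mathrm{Id}-P_i$. Throughout, $C$ and $c$ denote positive absolute constants.

### 3.2 An economical data generation process

The learner receives $n$ independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where

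$$\mathbb E[Y\mid X]=\langle w,X\rangle,\qquad \Sigma=\mathbb E[XX^\top],\qquad \mathbb E[Y^2XX^\top]\preceq\Sigma .$$

The last condition holds whenever $|Y|\le1$. The matrix $\Sigma$ depends only on unlabeled inputs and is assumed known. It may be singular. The learner does not know

$$\mathcal I=\{i:\mathcal G_i\text{ fixes }w\},\qquad k=\text{the number of orbits of }\mathcal G_{\mathcal I}\text{ on the coordinates}.$$

Call $\mathcal G_i$ *balanced* if $T\Sigma T^\top=\Sigma$ for every $T\in\mathcal G_i$. Let $\mathcal K$ be the smallest normal subgroup of $\mathcal G$ containing every unbalanced candidate.

**Assumption 1 (economical environment).** The group $\mathcal K$ fixes $w$.

Informally, the data vary fully along the transformations that matter, and may be arbitrarily skewed along the others. The assumption holds for the sampling scheme of Mouli and Ribeiro's image tasks. There $\mathcal G_{\mathcal I}$ is normal in $\mathcal G$, and the input is a canonical image transformed uniformly by the remaining groups. It also holds, with no normality, whenever all candidates are balanced.

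### 3.3 Extrapolation model

The extrapolation error of a weight vector $\hat w$ is

$$\operatorname{err}(\hat w)=\sup_{T,T'}\ \mathbb E\,\langle \hat w-w,\ T'TX\rangle^2 .$$

Here $T$ ranges over $\mathcal G$, and $T'$ ranges over elements of $\mathcal K$ that may depend on $X$. The transformed inputs can lie outside the span of the training distribution.

Let $P$ be the Reynolds operator of $\mathcal K$. Put $\bar\Sigma=P\Sigma P$, and let $\bar\Sigma^{-1/2}$ denote the pseudoinverse of its square root.

**Lemma 1.** *Under Assumption 1, the vector $V=Y\bar\Sigma^{-1/2}PX$ satisfies $\mathbb E[VV^\top]\preceq\mathrm{Id}$, and its mean $\theta$ is fixed by $\mathcal G_{\mathcal I}$. For every $u\in\mathbb R^d$,*

$$\operatorname{err}(\bar\Sigma^{-1/2}u)\le\|u-\theta\|^2 .$$

*The operator $P$ is computable in polynomial time.*

It therefore suffices to estimate $\theta$ from independent copies $V_1,\dots,V_n$ of $V$. Note that $\|\theta\|\le1$. The sample mean has expected squared error at most $d/n$. The following benchmarks use standard arguments, given in Appendix C.

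**Proposition 1.** *Under Assumption 1, the following errors are attainable with probability at least $9/10$.*

*(a) $Ck/n$, if $\mathcal I$ is known. No learner improves on $c\min\{1,k/n\}$ in the worst case.*

*(b) $C(k+m)/n$, given $k$ and unlimited time.*

*(c) $Ck\log d/n$ in polynomial time, if $\mathcal G_{\mathcal I}$ is normal in $\mathcal G$.*

## 4 Unlearning G-Invariances without Knowledge of $\mathcal G_{\mathcal I}$

The learner maintains a set $J$ of surviving groups. The example in the introduction shows that it cannot safely project onto the vectors fixed by $\mathcal G_J$, so it uses a penalty of finite strength.

**Algorithm 1.** If $n<12m$, return $0$. Otherwise, for a large constant $C_1$, set

$$s=\lceil(d/m)^{1/3}\rceil,\qquad n_0=\Big\lfloor \frac{n}{12m}\Big\rfloor,\qquad \varepsilon_r=C_1\sqrt{\frac{\log d}{rn_0}} .$$

1. Among the first $\lfloor n/2\rfloor$ vectors $V_j$, replace by $0$ those with $\|V_j\|^2>n\sqrt{d/m}$. Let $\bar V$ be the resulting average. Set $J=[m]$ and $r=1$.
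2. *Fit.* Compute
$$u=\arg\min_{x}\ \|x-\bar V\|^2+s^2\sum_{i\in J}\|Q_ix\|^2 .$$
3. *Test.* Take $rn_0$ fresh examples. For each $i\in J$, use them to compute a median-of-means estimate $\hat a_i$ of
$$a_i=\langle\theta,Q_iu\rangle/\|Q_iu\| ,$$
with $a_i=\hat a_i=0$ if $Q_iu=0$. Let $F=\{i\in J:|\hat a_i|>\varepsilon_r\}$.
4. *Unlearn.* If $|F|\ge r$, remove $F$ from $J$, reset $r=1$ and go to step 2. Otherwise, if $r<m$, double $r$ and go to step 3. Otherwise return $\hat w=\bar\Sigma^{-1/2}u$.

**Theorem 1 (unlearning in polynomial time).** *Under Assumption 1, with probability at least $9/10$, Algorithm 1 removes no group in $\mathcal I$ and*

$$\operatorname{err}(\hat w)\le C\,\frac{k+m^{1/3}d^{2/3}\log^2d}{n}.$$

*Intuition behind the rate.* The proof in Appendix A balances two terms. As long as the true groups survive, the fit averages over at least about $s$ coordinates in every large orbit. Its variance is therefore $O((k+d/s)/n)$.

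The bias is controlled by the tests. A true group has $a_i=0$ whatever $u$ is. Conversely, once no more groups can be removed, the squared bias is at most about $s^2\sum_i a_i^2=\tilde O(s^2m/n)$. False groups may survive, but together they do little harm. The two terms agree when $s^3=d/m$.

*Practical aspects.* The algorithm solves at most $m+1$ linear systems and does not need to know $k$. Dividing the data evenly among its rounds would give the wrong power of $m$. The doubling rule avoids this, because a round that uses $O(rn_0)$ examples removes at least $r$ groups.

*Other environments.* Assumption 1 can be replaced by a coverage condition. Let $\Sigma_{\mathcal G}$ be the average of $T\Sigma T^\top$ over $\mathcal G$, and suppose $\Sigma_{\mathcal G}\preceq\gamma\Sigma$. Then $V=\gamma^{-1/2}Y\Sigma_{\mathcal G}^{1/2}\Sigma^{+}X$ has second moment at most $\mathrm{Id}$ and $\mathcal G_{\mathcal I}$-invariant mean $\gamma^{-1/2}\Sigma_{\mathcal G}^{1/2}w$. Returning $\gamma^{1/2}\Sigma_{\mathcal G}^{-1/2}u$ gives $\gamma$ times the bound of Theorem 1 on inputs transformed uniformly by $\mathcal G$.

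## 5 No Efficient Learner Does Better

An LPN sample in dimension $\ell$ is a pair $(a,y)$. The vector $a\in\mathbb F_2^\ell$ is uniform, and $y$ is $(-1)^{\langle a,\sigma\rangle}$, flipped independently with probability $1/4$. The secret $\sigma$ is uniform on $\mathbb F_2^\ell\setminus\{0\}$ and shared by all samples. To *solve LPN* is to distinguish such samples, with advantage $1/10$, from samples with independent uniform $y$. This is polynomially equivalent to finding $\sigma$ (Katz and Shin, 2006). The best known running time is $2^{O(\ell/\log\ell)}$ (Blum et al., 2003).

We prove hardness for two kinds of task. Both have $\Sigma=\mathrm{Id}$, so Assumption 1 holds and $\operatorname{err}(\hat w)=\|\hat w-w\|^2$.

- In a *lookup task*, $X=\sqrt d\,e_v$ for a uniform coordinate $v$, and $Y\in\{\pm1\}$. Every function of $X$ is linear, so the lower bound covers predictors of any architecture.
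- In a *Gaussian task*, $X\sim N(0,\mathrm{Id})$, $Y=\langle w,X\rangle+N(0,1/4)$ and $\|w\|\le1/2$.

**Theorem 2 (the rate is optimal).** *There are constants $C_0,d_0$ with the following property. Let $\ell\ge1$, $q=\ell\log d$, $2\ell+2\le m\le d$ and $d\ge\max\{d_0,q^5\}$. Suppose a learner runs in time $\mathcal T$ and achieves, with probability at least $9/10$,*

$$\operatorname{err}(\hat w)\le q^{-C_0}\min\Big\{1,\frac{m^{1/3}d^{2/3}}{n}\Big\}$$

*on every lookup task with $m$ groups of order two and $k=2$. Then LPN in dimension $\ell$ can be solved in time $\mathcal T+\operatorname{poly}(d,n)$. The same holds for Gaussian tasks when $n\ge d$.*

**Corollary 1.** *Suppose LPN has no polynomial-time algorithm. Fix $\epsilon>0$ and efficiently computable $m=m(d)\in[d^\epsilon,d]$ and $n=n(d)\le\operatorname{poly}(d)$. No polynomial-time learner guarantees error $d^{-\epsilon}\min\{1,m^{1/3}d^{2/3}/n\}$ for all large $d$, even when $k=2$.*

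*If LPN requires time $2^{\ell^{c}}$, then $d^{\epsilon}$ may be replaced by a power of $\log d$ in both places.*

*Proof.* For the first claim, take $d$ to be a sufficiently large power of $\ell$. For the second, take $\ell=\lceil(\log d)^{2/c}\rceil$. ∎

Together with Proposition 1(a), this matches Theorem 1 in $k$, $m$, $d$ and $n$. It also explains the running-time concern of Mouli and Ribeiro. Take $m=2\ell+2$, and let $n=d$ be a large power of $m$. Any learner with error $\operatorname{poly}(k,m,\log d)/n$ then solves LPN in dimension about $m/2$.

The hard lookup tasks lie within their causal model. They have two canonical inputs and no label-dependent transformation, so their normality condition holds trivially. That condition is weaker than the one in Proposition 1(c).

*Intuition behind the construction.* Appendix B builds about $m^{1/3}d^{2/3}$ chains, each of length about $(d/m)^{1/3}$. The true groups connect each chain everywhere except at one link, whose position is a parity function of a secret. The target is positive before that link and negative after it.

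The difficulty is that the labels inside the broken link reveal the secret, so a reduction cannot generate them directly. We show that almost all of their effect on the likelihood consists of Fourier terms that can be planted using LPN samples. The remaining terms are negligible because the chains are long.

*Limitations.* The lower bound is conditional and concerns the worst family of groups, so particular families may be easier. The upper bound treats a linear neuron on fixed features, with exact symmetries and known $\Sigma$. We do not determine the rate for finite linear groups that do not permute coordinates.

## 6 Conclusion

This work determined the computational price of not knowing which candidate permutation symmetries hold. With unlimited time, the price is at most $m$ extra parameters. In polynomial time it is essentially $m^{1/3}d^{2/3}$ under LPN, and it is attained by assuming every symmetry softly and unlearning those that the data refute. Extending the result to learned features and to general finite linear groups remains open.

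# Supplementary Material

## A Proof of Theorem 1

We use two published facts.

**Median of means** (Lugosi and Mendelson, 2019, Theorem 2). Given $N$ independent copies of a real variable with second moment at most $1$, and $\delta\le1/2$, the median-of-means estimate has error at most $C\sqrt{\log(1/\delta)/N}$ with probability at least $1-\delta$. When $N$ is too small to form the $O(\log(1/\delta))$ blocks, we use the estimate $0$, which satisfies the same bound.

**Matrix Chernoff** (Tropp, 2015, Theorem 5.1.1). If $H_j$ are independent positive semidefinite $p\times p$ matrices with $\|H_j\|\le R^2$, then

$$\mathbb E\Big\|\sum_j H_j\Big\|\le2\Big\|\sum_j\mathbb EH_j\Big\|+R^2\log p .$$

### A.1 Proof of Lemma 1

Since $\mathcal K$ is normal, $P$ commutes with $\mathcal G$. Elements of a balanced group also commute with $\Sigma$. Elements $T$ of an unbalanced group satisfy $TP=PT=P$. Hence $\bar\Sigma$ commutes with $\mathcal G$.

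Because $Pw=w$, we have $\theta=\bar\Sigma^{-1/2}P\Sigma w=\bar\Sigma^{1/2}w$, which $\mathcal G_{\mathcal I}$ fixes. Also $\mathbb E[VV^\top]\preceq\bar\Sigma^{-1/2}\bar\Sigma\bar\Sigma^{-1/2}\preceq\mathrm{Id}$.

The vector $x=\bar\Sigma^{-1/2}u-w$ satisfies $Px=x$. Therefore $\langle x,T'TX\rangle=\langle x,TPX\rangle$, whose second moment is $x^\top\bar\Sigma x=\|\Pi(u-\theta)\|^2$. Here $\Pi$ is the orthogonal projection onto the range of $\bar\Sigma$.

Finally, the orbits of $\mathcal K$ form the finest $\mathcal G$-invariant partition that is coarser than the orbit partition of every unbalanced group. To compute it, start from the join of those partitions. Whenever a generator of $\mathcal G$ maps two equivalent coordinates into different classes, merge those classes. There are fewer than $d$ merges. ∎

### A.2 The variance of a soft fit

Write $L_J=\sum_{i\in J}Q_i$ and $S_J=(\mathrm{Id}+s^2L_J)^{-1}$. Step 2 computes $u=S_J\bar V$.

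**Lemma 2.** *If $J\supseteq\mathcal I$, then $\operatorname{tr}S_J\le2k+4d/s$.*

*Proof.* Form a bipartite graph that joins each coordinate to its $\mathcal G_i$-orbit, for every $i\in J$. Extend $x\in\mathbb R^d$ to the orbit vertices by averaging. Then $x^\top L_Jx$ is the sum of squared differences across the edges.

Let $v$ lie in a $\mathcal G_J$-orbit $O$, and put $r=\min\{|O|,s\}$. Each of the $r$ coordinates $v'$ nearest to $v$, including $v$ itself, is within distance $2r$ of $v$. Cauchy–Schwarz along a shortest path gives $x_v^2\le2x_{v'}^2+4r\,x^\top L_Jx$. Averaging over these $v'$,

$$x_v^2\le\frac2r\|x\|^2+4r\,x^\top L_Jx\le\Big(\frac2{|O|}+\frac4s\Big)\,x^\top S_J^{-1}x .$$

Taking $x=S_Je_v$ gives $(S_J)_{vv}\le2/|O|+4/s$. Sum over $v$, using that $\mathcal G_J$ has at most $k$ orbits. ∎

The final set $J$ depends on $\bar V$, so we need a bound that holds for all $J$ at once.

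**Lemma 3.** *Let $\mathcal M$ be a fixed family of at most $2^{m+1}$ matrices with $d$ columns, each with $\|M\|\le1$ and $\|M\|_F^2\le t$. Then*

$$\mathbb E\max_{M\in\mathcal M}\|M(\bar V-\theta)\|\le C\sqrt{\frac{t+\sqrt{md}\,\log d}{n}} .$$

*Proof.* Let $N=\lfloor n/2\rfloor$, $R^2=n\sqrt{d/m}$ and $W_j=V_j\mathbf 1\{\|V_j\|\le R\}$. Cauchy–Schwarz in each direction gives

$$\|\mathbb EW_1-\theta\|^2\le\mathbb P(\|V\|>R)\le d/R^2=\sqrt{md}/n .$$

By symmetrization, the centered part contributes at most $(C/N)\,\mathbb E\max_M\|M\sum_j\xi_jW_j\|$, where the $\xi_j$ are independent standard Gaussians.

Condition on the $W_j$. Each of these norms has mean at most $(\sum_j\|MW_j\|^2)^{1/2}$, and is Lipschitz in $\xi$ with constant $\|\sum_jW_jW_j^\top\|^{1/2}$. By Gaussian concentration, their expected maximum is at most

$$\max_M\Big(\sum_j\|MW_j\|^2\Big)^{1/2}+C\sqrt m\,\Big\|\sum_jW_jW_j^\top\Big\|^{1/2}.$$

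Apply matrix Chernoff to the diagonal matrices $\operatorname{diag}(\|MW_j\|^2)_{M\in\mathcal M}$, and then to the matrices $W_jW_j^\top$:

$$\mathbb E\max_M\sum_j\|MW_j\|^2\le2Nt+CR^2m,\qquad \mathbb E\Big\|\sum_jW_jW_j^\top\Big\|\le2N+R^2\log d .$$

The lemma follows from Jensen's inequality, $R^2m=n\sqrt{md}$ and $m\le\sqrt{md}$. ∎

### A.3 The tests

**Lemma 4.** *The tests use at most $n/2$ examples. With probability at least $19/20$, the final set $J$ contains $\mathcal I$, and the final scores satisfy*

$$\sum_{i\in J}a_i^2\le\Delta^2:=Cm\log^2d/n .$$

*Proof.* A round that ends with a removal at level $r$ uses fewer than $2rn_0$ examples and removes at least $r$ groups. These rounds use at most $2mn_0$ examples in total. The last round uses at most $4mn_0$. The total is at most $6mn_0\le n/2$. In particular, there are at most $6m$ batches and $6m^2$ estimates.

Given the past, each estimate concerns $\langle V,x\rangle$ for a fixed unit vector $x$. For large $C_1$, a union bound shows that all estimates satisfy $|\hat a_i-a_i|\le\varepsilon_r$ with probability at least $19/20$. Assume this event.

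For $i\in\mathcal I$ we have $Q_i\theta=0$. So $a_i=0$, and $i$ is never removed.

In the last round, for each power of two $r\le m$, fewer than $r$ indices have $|a_i|>2\varepsilon_r$. Given $j\le|J|$, take the largest such $r\le j$. Then the $j$-th largest $a_i^2$ is at most $4\varepsilon_1^2/r\le8\varepsilon_1^2/j$. Sum over $j$, and use $n_0\ge n/(24m)$. ∎

### A.4 Passing the tests bounds the bias

If $n<12m$, the error is at most $\|\theta\|^2\le1\le12m/n$, which suffices. Otherwise put $Z=\bar V-\theta$.

Apply Lemma 3 to the matrices $S_J^{1/2}$ and to the unit row vectors in the nonzero directions $(\mathrm{Id}-S_J)\theta$, for all $J\supseteq\mathcal I$. By Lemma 2 and Markov's inequality, with probability at least $19/20$, every such $J$ satisfies

$$\|S_J^{1/2}Z\|\le\alpha,\qquad|\langle(\mathrm{Id}-S_J)\theta,Z\rangle|\le\alpha\,\|(\mathrm{Id}-S_J)\theta\|,\tag{1}$$

where $\alpha^2=C(k+d/s+\sqrt{md}\log d)/n$.

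Assume also the event of Lemma 4. Let $S$ and $L$ correspond to the final $J$, and set $b=\theta^\top(\mathrm{Id}-S)\theta$. Since $0\preceq S\preceq\mathrm{Id}$, we have $\|(\mathrm{Id}-S)\theta\|\le\sqrt b$.

The identity $s^2LS=\mathrm{Id}-S$ and (1) give

$$s^2\,\theta^\top Lu=\theta^\top(\mathrm{Id}-S)(\theta+Z)\ge b-\alpha\sqrt b .\tag{2}$$

On the other hand, Cauchy–Schwarz and Lemma 4 give

$$\theta^\top Lu=\sum_{i\in J}a_i\|Q_iu\|\le\Delta\,(u^\top Lu)^{1/2}.\tag{3}$$

The matrix $s^2SLS=S(\mathrm{Id}-S)$ is dominated by both $\mathrm{Id}-S$ and $S$. Since $u=S\theta+SZ$, it follows that $s(u^\top Lu)^{1/2}\le\sqrt b+\alpha$. Combining this with (2) and (3),

$$b\le(\alpha+s\Delta)\sqrt b+\alpha s\Delta ,$$

and hence $\sqrt b\le2(\alpha+s\Delta)$. Therefore

$$\|u-\theta\|\le\|(\mathrm{Id}-S)\theta\|+\|SZ\|\le3\alpha+2s\Delta .$$

Each of $d/s$, $\sqrt{md}$ and $ms^2/4$ is at most $m^{1/3}d^{2/3}$. Lemma 1 completes the proof. ∎

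## B Proof of Theorem 2

Auxiliary notation is reset in this appendix. All $o(1)$ terms tend to zero as $d\to\infty$, uniformly in the other parameters.

### B.1 The groups

Let $M=\min\{\lfloor(m-2)/(2\ell)\rfloor,\lfloor d/q^5\rfloor\}$, so that $M\ge\max\{1,m/(8q^5)\}$. Let $h$ be the largest integer with $2h(\ell+1)8^hM\le d$. Put $s=2^h$ and $g=2h(\ell+1)$. For large $d$ we have $h\ge1$ and $g\le2q$. Maximality of $h$ gives

$$d/16\le Mgs^3\le d,\qquad s\ge q^{4/3}/4,\qquad Ms^2\ge c\,q^{-7/3}m^{1/3}d^{2/3}.\tag{4}$$

There are $M$ *blocks*. Each block contains $s^2$ *chains*, and each chain contains $s$ *links*. We identify a link number $t\in\{0,\dots,s-1\}$ with its binary digits $(t_1,\dots,t_h)$, where $t_h$ is the most significant.

Each link has $g$ coordinates, indexed by positions

$$(j,i,p)\in[h]\times\{0,\dots,\ell\}\times\mathbb F_2 .$$

Each chain has an independent uniform matrix $A\in\mathbb F_2^{h\times\ell}$, which is public. Each block has an independent uniform secret $\sigma\in\mathbb F_2^\ell\setminus\{0\}$.

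**Literal groups.** For each block, each $i\in[\ell]$ and each $e\in\mathbb F_2$, take the group generated by the involution that swaps

$$(j,i-1,p)\ \longleftrightarrow\ (j,i,p+eA_{ji})$$

for all $j,p$, in every link of every chain of the block.

**Junction groups.** Each chain has junctions numbered $0,\dots,s$, which are disjoint sets of coordinates. For each $j$, link $t$ contributes

- $(j,0,0)$ and $(j,\ell,t_j)$ to junction $t$;
- $(j,0,1)$ and $(j,\ell,t_j+1)$ to junction $t+1$.

Merge junction $0$ of all chains, together with the $d-Mgs^3$ unused coordinates, into one set $C_+$. Merge junction $s$ of all chains into $C_-$. Arrange each resulting set as a path. The odd edges of these paths define one involution, and the even edges define another. The two groups they generate together connect each junction.

This gives $2\ell M+2\le m$ groups of order two. Repeat a junction group to reach $m$. None of the groups depends on the secrets.

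**The target.** Consider the two junction groups and, in each block, the literal groups with $e=\sigma_i$. For a chain, put $\tau=A\sigma$. This is a uniform link number, since $\sigma\ne0$.

In row $j$ of a link, the chosen literal groups form two paths, which run from $(j,0,p)$ to $(j,\ell,p+\tau_j)$ for $p\in\mathbb F_2$. If $\tau_j\ne t_j$, both paths connect junctions $t$ and $t+1$. If $\tau_j=t_j$, each path returns to the junction where it began.

Thus each chain is broken exactly at link $\tau$. The chosen groups have exactly two orbits, one containing $C_+$ and one containing $C_-$. Let $f$ equal $+1$ on the first orbit and $-1$ on the second. Then $f=+1$ on links $t<\tau$, and $f=-1$ on links $t>\tau$. At position $\pi=(j,i,p)$ of link $\tau$, it equals

$$\varphi_\pi(A)=(-1)^{\,p+\sum_{i'\le i}A_{ji'}\sigma_{i'}} .$$

The target $w$ will be a positive multiple of $f$, so $k=2$.

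### B.2 The observations

Put $\rho=(100\,g\log d)^{-2}$. We describe both kinds of task in a common form. First draw a *design*, which is a list of pairs $(v_r,\beta_r)$ whose law does not depend on $f$. Then draw independent signs $O_r\in\{\pm1\}$ with means $\beta_rf(v_r)$. We need two properties.

**(D1)** With probability $1-o(1)$, every chain has $\sum_{r\text{ in the chain}}\beta_r^2\le\rho$.

**(D2)** Every link has $\mathbb E\sum_{r<r'\text{ in the link}}\beta_r^2\beta_{r'}^2\le(\rho/s)^2$.

*Lookup tasks.* Take $n$ independent uniform coordinates $v_r$, labels $O_r$, and $\beta_r=\eta$, where

$$\eta^2=\frac{\rho}{2n/(Ms^2)+\log^2d}.$$

Then $w=\eta f/\sqrt d$. The number of examples in a chain is binomial with mean at most $n/(Ms^2)$. By a Chernoff bound, it exceeds the denominator above with probability at most $e^{-\log^2d}$. This gives (D1). The expectation in (D2) is at most $(ng\eta^2/d)^2\le(\rho/s)^2$.

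*Gaussian tasks.* Put $\mu^2=\rho/(4sg)$ and $U\sim N(\mu f,\mathrm{Id})$. The law of the magnitudes $|U_v|$ does not depend on $f$. Given the magnitudes, the signs are independent with means $\beta_vf(v)$, where $\beta_v=\tanh(\mu|U_v|)$.

A chain has $\sum_v U_v^2\le4sg$ except with probability $e^{-csg}$. Together with (4), this gives (D1). Since $\mathbb E\beta_v^2\le2\mu^2$, (D2) also holds.

To convert $U$ into examples, draw a standard Gaussian $n\times d$ matrix $\mathbf X$. Since $n\ge d$, we have $\|\mathbf X\|\le3\sqrt n$ with probability $1-o(1)$. On that event, generate the labels

$$\frac{\mathbf XU}{6\sqrt n}+N\Big(0,\ \tfrac14\mathrm{Id}-\frac{\mathbf X\mathbf X^\top}{36n}\Big).$$

Given $\mathbf X$, these have law $N(\mathbf Xw,\tfrac14\mathrm{Id})$ with $w=\mu f/(6\sqrt n)$. Moreover, $\rho Ms^2/(144n)\le\|w\|^2\le1/4$.

In both cases, (4) gives $\|w\|^2\ge q^{-C}\min\{1,m^{1/3}d^{2/3}/n\}$. We choose $C_0$ so that the error in Theorem 2 is at most $\|w\|^2/6400$.

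### B.3 Simulating one chain

Fix a chain and a design on it with $\sum_r\beta_r^2\le\rho$. Let $t(r)$ and $\pi(r)$ be the link and position of observation $r$. Put

$$\kappa=\frac1s\sum_{r<r':\ t(r)=t(r')}\beta_r^2\beta_{r'}^2 .$$

For densities $p_1,p_2$, write $H^2=\int(\sqrt{p_1}-\sqrt{p_2})^2$. This quantity is subadditive over products, and total variation distance is at most $H$.

**Lemma 5.** *Given LPN samples with an unknown secret $\sigma\ne0$, one can generate $(A,O)$ in polynomial time with*

$$H^2\le C(\kappa+\rho/s^2)+d^{-4}$$

*from the law of the chain's matrix and signs under $\sigma$.*

*Proof.* Let $\nu$ be the uniform law on $(A,O)$. All densities are relative to $\nu$. With $\operatorname{sgn}0=0$, define

$$E(t)=\prod_r\big(1+\beta_rO_r\operatorname{sgn}(t-t(r))\big),\qquad D_\pi(t)=\sum_{r:\ t(r)=t,\ \pi(r)=\pi}\beta_rO_r .$$

These functions depend on $O$ but not on $A$ or $\sigma$. The true density is

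$$\Lambda=E(\tau)\prod_{r:\ t(r)=\tau}\big(1+\beta_rO_r\varphi_{\pi(r)}(A)\big).$$

**Step 1: linearize the broken link.** Let

$$\Lambda_1=E(\tau)\Big(1+\sum_\pi D_\pi(\tau)\varphi_\pi(A)\Big).$$

The omitted terms are the products of at least two signs from link $\tau$. For fixed $A$, these products are orthogonal under $\nu$ and independent of $E(\tau)$. Using $\prod_r(1+\beta_r^2)\le e^\rho$ and averaging over the uniform $\tau$, we obtain

$$\mathbb E_\nu(\Lambda-\Lambda_1)^2\le e^\rho\kappa .\tag{5}$$

**Step 2: discard the terms that cannot be planted.** For $B\subseteq[h]$, let $\chi_B(t)=(-1)^{\sum_{j\in B}t_j}$. Expand

$$E=\sum_Bc_B\chi_B,\qquad ED_\pi=\sum_Bc_{\pi,B}\chi_B .$$

All coefficients are computable from $O$ in polynomial time. Define

$$\Lambda_2=\sum_Bc_B\chi_B(\tau)+\sum_{\pi=(j,i,p)}\ \sum_{B\not\subseteq\{j\}}c_{\pi,B}\,\chi_B(\tau)\varphi_\pi(A).$$

Only two coefficients are dropped for each $\pi$. Writing them as averages over $t$ gives

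$$\Lambda_1-\Lambda_2=\sum_r\beta_rO_rE(t(r))\,b_r(A),\qquad|b_r(A)|\le2/s .$$

Consider $\mathbb E_\nu[O_rO_{r'}E(t(r))E(t(r'))]$, which factors over the signs. The function $E(t(r))$ does not involve $O_r$. Hence this expectation has absolute value at most $e^\rho$ if $r=r'$, and at most $\beta_r\beta_{r'}e^\rho$ otherwise. Therefore

$$\mathbb E_\nu(\Lambda_1-\Lambda_2)^2\le4e^\rho(\rho+\rho^2)/s^2 .\tag{6}$$

After absorbing the factors $(-1)^p$ into the coefficients, we can write

$$\Lambda_2=c_\emptyset+\sum_x\tilde c_x\,(-1)^{\langle\psi_x(A),\sigma\rangle}.\tag{7}$$

Each $\psi_x:\mathbb F_2^{h\times\ell}\to\mathbb F_2^\ell$ is a known linear map. It adds the rows of $A$ indexed by a nonempty set $B$ and, for a term indexed by $\pi=(j,i,p)$, also the first $i$ entries of row $j$. In the latter case $B$ contains a row other than $j$. So every $\psi_x$ is surjective.

**Step 3: the coefficients are small.** Call $O$ *good* if $|c_\emptyset-1|+\sum_x|\tilde c_x|\le1/10$. We show that $\nu(O\text{ is not good})\le d^{-10}$.

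Let $\|\cdot\|_*$ denote the sum of the absolute Fourier coefficients of a function of $t$. This norm is submultiplicative. We have

$$\log E(t)=\sum_rO_r\operatorname{artanh}(\beta_r)\operatorname{sgn}(t-t(r))+\tfrac12\sum_r\log(1-\beta_r^2)\,\mathbf 1\{t\ne t(r)\}.$$

The second sum has norm at most $2\rho$.

If $j=\min B$, then $\chi_B$ sums to zero on each aligned interval of length $2^j$, and its partial sums have absolute value at most $2^{j-1}$. So the coefficient at $B$ of any function $\operatorname{sgn}(\cdot-t')$ has absolute value at most $\omega_B=2^j/s$. There are $2^{h-j}$ such sets $B$. Setting $\omega_\emptyset=1$, we get $\sum_B\omega_B=h+1$.

Apply Hoeffding's inequality to each coefficient, using $\operatorname{artanh}\beta_r\le2\beta_r$. Except with $\nu$-probability $2s(g+1)e^{-(\log d)^2/2}\le d^{-10}$, both of the following hold:

- for every $B$, the coefficient of the first sum at $B$ has absolute value at most $2\omega_B\sqrt\rho\log d$;
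- every coefficient of every $D_\pi$ has absolute value at most $\sqrt\rho\log d/s$.

Since $2(h+1)\le g$, it follows that

$$\|\log E\|_*+\sum_\pi\|D_\pi\|_*\le2g\sqrt\rho\log d+2\rho\le1/20 .$$

Submultiplicativity now gives $\|E-1\|_*+\sum_\pi\|ED_\pi\|_*\le e^{1/20}-1<1/10$. So $O$ is good.

**Step 4: sample.** Draw a uniform $t$, and then draw independent signs $O_r$ with means $\beta_r\operatorname{sgn}(t-t(r))$. The density of $O$ is $c_\emptyset$. If $O$ is not good, draw $A$ uniformly.

If $O$ is good, select term $x$ of (7) with probability $2|\tilde c_x|/c_\emptyset$. These probabilities sum to at most $2/9$. If no term is selected, draw $A$ uniformly.

If $x$ is selected, draw LPN samples $(a,y)$ until $y=\operatorname{sgn}\tilde c_x$. Each attempt succeeds with probability $1/2$, and the accepted $a$ has density $1+\frac12\operatorname{sgn}(\tilde c_x)(-1)^{\langle a,\sigma\rangle}$. Draw $A$ uniformly subject to $\psi_x(A)=a$. By surjectivity, the joint density of $(A,O)$ is exactly $\Lambda_2$ whenever $O$ is good.

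On the good set, $\Lambda_2\ge9/10$. That set therefore contributes at most $\frac{10}9\mathbb E_\nu(\Lambda-\Lambda_2)^2$ to $H^2$. Both $\Lambda$ and $c_\emptyset$ have second moment at most $e^\rho$ under $\nu$. By Cauchy–Schwarz, the remaining set contributes at most $2e^{\rho/2}d^{-5}$. Stopping after $d$ failed attempts changes the law by at most $2^{-d}$ in total variation. The lemma follows from (5) and (6). ∎

### B.4 The reduction

Draw a design. If the bound in (D1) fails, answer at random. Otherwise choose a uniform block and a uniform chain $z$ in it, and generate the instance as follows.

1. For the other blocks, draw secrets and generate all matrices and signs exactly. Generate the signs at unused coordinates exactly as well.
2. For the chains other than $z$ in the chosen block, use Lemma 5 with the given LPN samples.
3. For chain $z$, take a fresh sample $(a,y)$. Use $a$ as row $h$ of its matrix, and draw the other rows and all its signs uniformly.

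Run the learner on the resulting groups and examples for at most $\mathcal T$ steps. Let $\hat e=1$ if $\hat w$ is positive on more than half of chain $z$, and let $\hat e=0$ otherwise. Accept if $y=(-1)^{\hat e}$.

If the given samples have uniform labels, then $y$ is independent of $\hat e$. The acceptance probability is $1/2$.

Now suppose they are LPN samples. Given the design and the secret, the chains are independent. By Lemma 5 and (D2), the expected sum of their squared Hellinger errors in step 2 is at most

$$Cs^2\big(\rho^2/s^2+\rho/s^2\big)+s^2d^{-4}=o(1).$$

For every matrix, the true signs of chain $z$ are within total variation distance $\sqrt{e^\rho-1}=o(1)$ of uniform.

The experiment is therefore within $o(1)$ of an ideal one. In the ideal experiment, the learner receives a true task from B.1 and B.2, the chain $z$ is uniform and independent of that task and its data, and $y$ is $(-1)^{\tau_h}$ for that chain, flipped independently with probability $1/4$.

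In the ideal experiment, $\|\hat w-w\|^2\le\|w\|^2/6400$ with probability at least $9/10$. Each wrong sign costs at least $\|w\|^2/d$. So, by (4), at most a $1/400$ fraction of the chain coordinates have the wrong sign. By Markov's inequality, chain $z$ then has more than a $1/20$ fraction of wrong signs with probability at most $1/20$.

The fraction of chain $z$ on which $f=+1$ is $(\tau+\frac12)/s$. It exceeds $1/2$ exactly when $\tau_h=1$. It lies within $1/20$ of $1/2$ with probability at most $1/10+1/s$. Consequently,

$$\mathbb P(\hat e\ne\tau_h)\le\tfrac1{10}+\tfrac1{20}+\tfrac1{10}+o(1)=\tfrac14+o(1).$$

The acceptance probability is at least $5/8-o(1)$. For large $d_0$, the advantage exceeds $1/10$. ∎

## C Proof of Proposition 1

By Lemma 1, it suffices to estimate $\theta$ for the upper bounds.

**(a)** Project the sample mean of the $V_j$ onto the $k$-dimensional space fixed by $\mathcal G_{\mathcal I}$. The expected squared error is at most $k/n$, and Markov's inequality applies.

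For the lower bound, let all candidates equal one group whose $k$ orbits have sizes within a factor two of each other. Take a lookup task with label mean $\pm\eta$ on each orbit, where $\eta^2=c\min\{1,k/n\}$. Changing one sign changes the law of the data by $O(n\eta^2/k)$ in Kullback–Leibler divergence. It changes $w$ by order $\eta^2/k$ in squared norm. Assouad's lemma (Tsybakov, 2009, Chapter 2) shows that, for small $c$, any learner misidentifies at least a $0.4$ fraction of the signs on average. It therefore misidentifies at least a $0.2$ fraction with probability at least $1/4$, which gives error of order $\eta^2$.

**(b)** Consider the fixed spaces of the groups $\mathcal G_J$ that have dimension at most $k$. For each pair of these spaces, take a $\frac12$-net of the unit sphere of their sum. There are at most $4^m25^k$ net points $x$ in total.

Median of means estimates all the values $\langle\theta,x\rangle$ to accuracy $\varepsilon=C\sqrt{(k+m)/n}$ with probability at least $9/10$. Return any $u$ in one of the spaces that agrees with all the estimates to within $\varepsilon$. The vector $\theta$ is feasible. By the net property, every feasible $u$ satisfies $\|u-\theta\|\le4\varepsilon$.

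**(c)** Replace each $\mathcal G_i$ by its normal closure in $\mathcal G$, whose orbits are computed as in A.1. Since $\mathcal G_{\mathcal I}$ is normal, the closures indexed by $\mathcal I$ still generate it.

The Reynolds operators of the closures commute with $\mathcal G$, and hence with one another. Compute a common orthonormal eigenbasis. The fixed space of $\mathcal G_{\mathcal I}$ is spanned by $k$ of the basis vectors, so $\theta$ is $k$-sparse in this basis.

Estimate each coefficient to accuracy $\varepsilon=C\sqrt{\log d/n}$ by median of means. Set to zero every estimate of absolute value at most $\varepsilon$. The squared error is at most $4k\varepsilon^2$. ∎
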